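# Limits to the verification of the Karush-John optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier and Schichl sharpened the Karush-John conditions and proposed a normalized form of them for rigorous verification. We determine how far this approach can be improved. We admit every square system of equations that implies the conditions pointwise from the values and first derivatives of the nonlinear functions, and every existence test that proves a nonzero Brouwer degree. The results concern smooth problems, and strict local minimizers near which no other point satisfies the sharpened conditions.

If all inequalities are linear and the minimizer lies on the relative boundary of their polyhedron, the constraint qualification of Neumaier and Schichl is necessary and sufficient for verification. For nonlinear concave constraints it is not sufficient. For degenerate, underdetermined equality constraints, the answer depends on a corank, a parity and an Euler characteristic.

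**Keywords:** Karush-John conditions, constraint qualification, rigorous verification, Brouwer degree

**2020 MSC Classification:** 90C30, 65G20, 55M25

## 1 Introduction

A rigorous global optimization code cannot assume a constraint qualification, and therefore works with the Karush-John conditions. Neumaier & Schichl [14] (see also [16]) showed that the multipliers of linear and concave constraints may be left out of the nontriviality condition, which leads to a weak constraint qualification. They also proposed a normalization with bounded multipliers, in which degeneracy appears as the vanishing of one multiplier, and recommended it for verifying that a solution exists near an approximate one.

The usual verification methods, such as those of Kearfott [8] and Schichl et al. [15], need a nonsingular Jacobian. Tests based on the Brouwer degree do not, and for a fixed square system they detect all zeros that survive small perturbations (Franek et al. [4]). But the optimality conditions can be written as equations in many ways. Failure for one system leaves open whether another normalization, more auxiliary variables, or a further sharpening would succeed.

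In this article we answer the question for all systems that imply the conditions pointwise from first order data, with linear constraints known exactly. We consider strict local minimizers of smooth problems, and assume that no other nearby point satisfies the sharpened conditions. If an inequality other than an implicit linear equation is active, verification is possible precisely when a constraint qualification holds. This qualification exempts the linear constraints, as in [14], but not the nonlinear concave ones. If only an underdetermined system of equations is active, some degenerate minimizers can be verified, and we determine which. In each positive case a standard system suffices.

The negative results apply even to minimizers that persist under all small perturbations of the nonlinear functions. They do not apply to methods that manipulate these functions symbolically or compare objective values at different points.

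Degree theory for Kuhn-Tucker systems under the Mangasarian-Fromovitz qualification goes back to Kojima [9]. Paths of Kuhn-Tucker points may end where this qualification fails (Jongen et al. [7]), and it is necessary for strong stability, which includes local uniqueness (Günzel & Jongen [6]). Here we ask only for existence. Formulas relating degrees of Lagrange-type maps to Euler characteristics are known in real singularity theory, see Szafraniec [18] and Fukui [5], and our degree computations are of this kind. The treatment of robust solvability as an extension problem follows Franek & Krčál [3]. Our contribution is the impossibility results for all systems at once, and the resulting classification.

## 2 Known results

We consider the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad Ax\ge b,\quad C(x)\ge0,\quad F(x)=0, \tag{1}$$

where $x\in\mathbb R^n$, and $f$, $C$, $F$ are $C^\infty$ functions with values in $\mathbb R$, $\mathbb R^m$, $\mathbb R^r$. We write $g=\nabla f$ and $P=\{x\mid Ax\ge b\}$. The componentwise minimum is denoted by $\inf$, the all-one vector by $\mathbf 1$, and the Euler characteristic by $\chi$.

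**2.1 Theorem. (Sharpened Karush-John conditions [14, 16])**
*If $C$ is convex and $x$ is a local minimizer of (1), there are $\kappa,v,y,z$ with*

$$\kappa g(x)=A^Tv+C'(x)^Ty+F'(x)^Tz,\qquad \kappa\ge0, \tag{2}$$

$$\inf(v,Ax-b)=0,\qquad \inf(y,C(x))=0,\qquad F(x)=0, \tag{3}$$

$$(\kappa,z)\ne0. \tag{4}$$

We call $(v,y,z)$ an **abnormal multiplier** if it satisfies (2) and (3) with $\kappa=0$. The constraint qualification of [14, Corollary 3.2] reads

$$\text{every abnormal multiplier has } z=0. \tag{5}$$

For verification, [14] counts the linear constraints among the components of $C$ and uses the normalization

$$\kappa+u^Ty+z^T\Delta z=1, \tag{6}$$

with weights $u\ge0$ and a positive diagonal matrix $\Delta$.

The existence tests of Krawczyk, Miranda and Borsuk, when passed with strict inequalities, prove that the Brouwer degree of a square system is nonzero; cf. [1] and [13, Chapter 5]. Besides basic properties of the degree, transversality and the Hurewicz theorem, we need three classical facts.

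**2.2 Theorem. (Motzkin; see [10])**
*The system $Ep=0$, $Np>0$ is solvable if and only if there are no $y\ge0$, $y\ne0$ and $z$ with $N^Ty+E^Tz=0$.*

**2.3 Theorem. (Poincaré-Hopf; see [11])**
*Let a continuous vector field on a compact $C^1$ manifold $X$ point outward along the boundary. If its zeros are isolated, their indices sum to $\chi(X)$. If $X$ is a full-dimensional submanifold of $\mathbb R^n$, the degree of the field on its interior is $\chi(X)$.*

**2.4 Theorem. (See Steenrod [17, §25])**
*For $d\ge2$, the Stiefel manifold of orthonormal $k$-frames in $\mathbb R^{d+k-1}$ is $(d-2)$-connected. Its homotopy group $\pi_{d-1}$ is $\mathbb Z$ if $k=1$ or $d$ is odd, and $\mathbb Z/2$ otherwise.*

## 3 Verifiability of the Karush-John conditions

From now on $C$ need not be convex. The **data** of (1) at $x$ are

$$D(x)=\big(x,\ g(x),\ C(x),\ C'(x),\ F(x),\ F'(x)\big).$$

They lie in the vector space $\mathcal D$ of all tuples $(x,g,c,B,e,E)$ of this format. Let $\mathcal K\subseteq\mathcal D$ consist of the tuples for which there are $\kappa\ge0,v,y,z$ with $(\kappa,y,z)\ne0$ and

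$$\kappa g=A^Tv+B^Ty+E^Tz,\qquad \inf(v,Ax-b)=0,\qquad \inf(y,c)=0,\qquad e=0. \tag{7}$$

An **optimality system** is a continuous map $G$ from an open subset of $\mathcal D\times\mathbb R^q$ to $\mathbb R^{n+q}$, for any $q\ge 0$, such that

$$G(D,w)=0\quad\Rightarrow\quad D\in\mathcal K$$

throughout its domain. The system may be tailored to the problem. It may use $A$ and $b$ exactly, and through its dependence on $x$ it may contain higher derivatives. Systems expressing (4), or any stronger pointwise condition, are included. So is the system (2), (3), (6), if we take $P=\mathbb R^n$ and write $\max(\kappa,0)$ for $\kappa$.

We call $\widehat x$ **verifiable** if, for every small closed ball $U$ around $\widehat x$, there are an optimality system $G$ and a bounded open set $\Omega\subseteq U\times\mathbb R^q$ on which

$$(x,w)\mapsto G(D(x),w)$$

has nonzero degree. As usual, the map must be defined on $\overline\Omega$ and nonzero on $\partial\Omega$.

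We call $\widehat x$ **stable** if, for every such $U$, each continuous $\widetilde D:U\to\mathcal D$ sufficiently close to $D$ in the maximum norm takes a value in $\mathcal K$. The components of $\widetilde D$ are perturbed independently, so they need not be derivatives of each other. Since small perturbations preserve the degree, *verifiable points are stable*. Instability excludes every existence test for an optimality system whose conclusion survives small continuous perturbations of the equations.

Our standing assumption is that

$$\widehat x\text{ is a strict local minimizer of (1), and no other point near }\widehat x\text{ satisfies (2)–(4).} \tag{8}$$

The relevant constraint qualification at $\widehat x$ is

$$\text{every abnormal multiplier has } y=0 \text{ and } z=0. \tag{9}$$

This is (5) if $C$ is absent, and the Mangasarian-Fromovitz qualification if $P=\mathbb R^n$.

We call $\widehat x$ an **inner point** if it lies in the relative interior of $P$ and $C(\widehat x)>0$. For an inner point violating (9), let $J$ be the derivative at $\widehat x$ of $(f,F)$ restricted to the affine hull of $P$, and put

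$$d=\dim P-r,\qquad k=r+1-\operatorname{rk}J\ge1.$$

We consider only $d\ge1$. (For $d\le0$ the conditions reduce to feasibility.) Choose a small closed ball $U$ around $\widehat x$, then a small $\delta>0$, and then a small regular value $\zeta$ of $F$ on $U\cap P$. Define

$$\Lambda=\{x\in U\cap P\mid F(x)=0,\ f(x)=f(\widehat x)+\delta\},$$

$$M=\{x\in U\cap P\mid F(x)=\zeta,\ f(x)\le f(\widehat x)+\delta\}.$$

If $k=1$, the left kernel of $J$ is spanned by a unit vector $(0,\widehat z)$. We shall see that its sign can be chosen so that $\widehat z^TF(x)>0$ whenever $x\in U\cap P$, $f(x)<f(\widehat x)$ and $F(x)\in\mathbb R\widehat z$. With this sign, define

$$Z=\{x\in U\cap P\mid F(x)\in(-\infty,0]\,\widehat z,\ f(x)=f(\widehat x)+\delta\}.$$

Thus $\Lambda$ is a nearby level set in the feasible set, $Z$ is the region it encloses, and $M$ is a smoothing of the feasible set near $\widehat x$.

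**3.1 Theorem. (Classification of verifiable minimizers)**
*Assume (8).*

*(i) If (9) holds, then $\widehat x$ is verifiable.*

*(ii) If (9) fails and $\widehat x$ is not an inner point, then $\widehat x$ is not stable, and hence not verifiable.*

*(iii) If (9) fails and $\widehat x$ is an inner point with $d\ge1$, the following criteria are necessary and sufficient.*

| Case | Stable | Verifiable |
|---|---|---|
| $k=1$ | $\chi(Z)\ne0$ | $\chi(Z)\ne0$ |
| $k\ge2$, $d$ odd | $\chi(\Lambda)\ne0$ | $\chi(\Lambda)\ne0$ |
| $k\ge2$, $d$ even | $\chi(M)$ odd | never |

After restriction to the affine hull of $P$, the Kuhn-Tucker system suffices in (i). The Karush-John system normalized by $\kappa^2+|z|^2=1$ suffices in the verifiable cases of (iii). Part (i) is essentially classical and is proved for completeness, by adapting Amann's argument [2] for unconstrained minimizers.

*Proof.* We may assume $\widehat x=0$ and $f(0)=0$. Constraints inactive at $0$ are inactive for all nearby data, and we delete them. Then $C(0)=0$, $b=0$, and $P$ is a cone. Let $H$ be its span, and write $x=(x',x'')\in H\times H^\perp$.

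At each point of $P$, the cone generated by the active rows of $A$ contains $H^\perp$. Hence (8), (9) and membership in $\mathcal K$ involve the gradients only through their restrictions to $H$. Verifiability passes from the problem on $H$ to the original problem by appending the equation $x''=0$. Instability passes too: add the perturbation found at $x'$ to $D(x',x'')$, and note that the data remain infeasible for $x''\ne0$.

In (i) and (ii) we therefore assume $H=\mathbb R^n$. After deleting zero rows of $A$, we can fix $p_0$ with $Ap_0\ge\mathbf 1$. We collect the inequalities in $\Gamma(x)=(Ax,C(x))$.

Throughout, $U$ is a small closed ball around $0$, and $S$ is the set of feasible points in $U$. By (8), no point of $S\setminus\{0\}$ satisfies (2)–(4), and $f>0$ there. The sets $S\cap\{f\le\delta\}$ shrink to $0$ as $\delta\to0$.

**Part (i).** By (9) and the existence of $p_0$, there is $\mu>0$ such that

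$$|\Gamma'(x)^Ty+F'(x)^Tz|\ge\mu|(y,z)|\qquad\text{for } x\in U,\ y\ge0,$$

where $y$ now collects all inequality multipliers. Consider

$$\Psi_\varepsilon(x,y,z)=\big(g-\Gamma'^Ty-F'^Tz,\ \inf(y,\Gamma+\varepsilon y),\ F+\varepsilon z\big).$$

Its zeros over $U$ are bounded uniformly in $\varepsilon\ge0$. The map $\Psi_0$ is the Kuhn-Tucker system, and its zeros have $x=0$. For small $\varepsilon>0$, the maps $\Psi_0$ and $\Psi_\varepsilon$ have the same degree on the product of $\operatorname{int}U$ with a large ball.

Put $\Gamma_-=\max(-\Gamma,0)$ and $\nu=|(\Gamma_-,F)|$. The last two blocks of $\Psi_\varepsilon$ have componentwise the same signs as $y-\Gamma_-/\varepsilon$ and $z+F/\varepsilon$. Eliminating $y$ and $z$ by linear homotopies, we find that the degree equals that of $\nabla f_\varepsilon$ on $\operatorname{int}U$, where

$$f_\varepsilon=f+\nu^2/(2\varepsilon).$$

Fix $\beta>0$ with $f>\beta$ on $S\cap\partial U$, let $0<\alpha<\beta$, and put $X_t=\{x\in U\mid f_\varepsilon(x)\le t\}$. At critical points of $f_\varepsilon$ we have $\nu=O(\varepsilon)$. These points tend to $0$ as $\varepsilon\to0$, and so do their values. Hence for small $\varepsilon$ all critical values are below $\alpha$, and $X_\beta$ misses $\partial U$. The degree is then $\chi(X_\beta)$ by Theorem 2.3, and the gradient flow shows that the inclusion $X_\alpha\subseteq X_\beta$ is a homotopy equivalence.

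By the constraint qualification, $S$ is near $0$ a Lipschitz epigraph in the manifold $F=0$, or the whole manifold. So it is locally contractible. Projecting to the manifold and then moving vertically to the epigraph gives a local retraction $\rho$ onto $S$ with $|\rho(x)-x|=O(\nu(x))$.

For small $\varepsilon$ we have $\nu^2/(2\varepsilon)\le2\alpha$ on $X_\alpha$. The penalty term is therefore $O(\alpha)$ on the segments from $x\in X_\alpha$ to $\rho(x)$. If first $\alpha$ and then $\varepsilon$ are small, these segments lie in $X_\beta$, and $\rho(X_\alpha)$ contracts within $S\cap X_\beta$. Thus the inclusion is also null-homotopic. Hence $X_\beta$ is contractible, and the degree is $1$.

**Part (ii).** At least one inequality is present. Given a small $\gamma>0$, we construct data on $U$ that avoid $\mathcal K$ and have distance $O(\gamma)$ from $D$. The idea is to make a neighborhood of the minimizer infeasible, using only inequalities that do not block descent.

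*Step 1: A descent field.* For a small $\eta\in(0,\gamma]$, put

$$B(x)=C'(x)-\eta\mathbf 1g(x)^T,\qquad N(x)=\begin{pmatrix}A\\B(x)\end{pmatrix}.$$

Let $x\in S\setminus\{0\}$, and suppose that $(\kappa,v,y,z)$ satisfies (2), (3) with $B$ in place of $C'$. Then $(\kappa+\eta\mathbf 1^Ty,v,y,z)$ satisfies (2), (3). By (8), $\kappa$, $y$ and $z$ vanish, and then $A^Tv=0$ gives $v=0$. Hence $F'(x)$ has rank $r$, and Theorem 2.2 yields $p\in\ker F'(x)$ with

$$g(x)^Tp<0,\qquad N_i(x)p>0\ \text{ whenever }\Gamma_i(x)=0. \tag{10}$$

In particular, $g(x)^T$ and the rows of $F'(x)$ are linearly independent. The conditions (10) are convex in $p$ and open in $(x,p)\in S\times\mathbb R^n$. Projection to $\ker F'(x)$ and a partition of unity therefore give a continuous field $p(x)$ with these properties on $S\setminus\{0\}$.

*Step 2: Adjusting the field on a level set.* Let $S^+=S\cap\{f\ge\delta\}$ and $\Lambda=S\cap\{f=\delta\}$. We claim that for small $\delta>0$ there are continuous $p$ and $E$ on $S^+$ satisfying (10),

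$$\operatorname{rk}E=r,\qquad Ep=0,\qquad |E-F'|\le2\gamma,$$

and

$$\max_iN_ip>-\gamma|p|\quad\text{on }\Lambda. \tag{11}$$

Suppose first that some abnormal multiplier at $0$ has $(v,y)\ne0$. Scale it so that the entries of $(v,y)$ sum to $1$. The field from Step 1 satisfies

$$\max_iN_ip\ \ge\ \big(v^TA+y^TC'(x)+z^TF'(x)\big)p.$$

The row vector on the right tends to zero as $x\to0$, so the claim holds with $E=F'$.

Otherwise Theorem 2.2 gives $p^*$ with $F'(0)p^*=0$ and $\Gamma'(0)p^*>0$. Since (9) fails, $F'(0)$ has rank less than $r$. After an orthogonal transformation of the equations, $F=(F_1,F_2)$, where $F_1'(0)$ has full row rank, $F_2'(0)=0$, and $F_2$ has at least one component. The spaces $V(x)=\ker F_1'(x)$ vary continuously and have dimension at least $n-r+1$. For small $\eta$ and $\delta$, the projection of $p^*$ to $V(x)$ is a solution $a$ of $N(x)a>0$ for every $x\in\Lambda$.

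Let $\Lambda'$ be the closed set of all $x\in\Lambda$ at which some unit vector $s\in V(x)$ satisfies $g^Ts=0$ and $Ns\ge\gamma\mathbf 1$. At such a point, $a=s+tp$ with small $t>0$ satisfies $Na>0$ and $g^Ta<0$. A partition of unity gives a continuous field $a(x)\in V(x)$ with

$$Na>0\ \text{ on }\Lambda,\qquad g^Ta<0\ \text{ on }\Lambda'.$$

The compact set $\Lambda$ is empty or lies in a manifold of dimension $n-r-1$. The bundle $V/\mathbb Rp$ has rank at least $n-r$, so its sections over $\Lambda$ can be approximated by nowhere vanishing ones. We may thus assume that $a$ and $p$ are linearly independent on $\Lambda$. Put

$$s=\max(g^Ta,0)\,p+|g^Tp|\,a\ne0.$$

Where $g^Ta\le0$, we have $g^Ts\le0$ and $Ns>0$. Where $g^Ta>0$, we have $g^Ts=0$ and $x\notin\Lambda'$. Applying the definition of $\Lambda'$ to $-s/|s|$ then gives $\max_iN_is>-\gamma|s|$. By compactness, $s+tp$ satisfies (10) and (11) on $\Lambda$ for a small constant $t>0$.

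Extend this section of $V$ to a neighborhood of $\Lambda$ in $S^+$, and join it to $p$ by a partition of unity. We obtain $\bar p(x)\in V(x)$ satisfying (10) and (11), with $\bar p=p$ where $f\ge2\delta$. Put

$$\bar E_2=F_2'-\frac{F_2'\bar p}{g^T\bar p}\,g^T.$$

For small $\delta$ we have $|F_2'|<\gamma$ on $S\cap\{f\le2\delta\}$. On this part of $S^+$ define $E_2=\bar E_2/\max(1,|\bar E_2|/\gamma)$, and on the rest define $E_2=F_2'$. The definitions agree where $f=2\delta$. The matrix $E$ with blocks $F_1'$ and $E_2$ annihilates $\bar p$ and is within $2\gamma$ of $F'$. It has rank $r$, since $g^T$ and the rows of $F'$ are independent. This proves the claim, with $\bar p$ as the new $p$.

*Step 3: Changing the gradients.* Scale $p$ to unit length, and put $T=I+\gamma p_0p^T$. On $S^+$ define

$$\widetilde p=Tp,\qquad \widetilde g^T=g^TT^{-1},\qquad \widetilde B=(B+\gamma\mathbf 1p^T)T^{-1},\qquad \widetilde E=ET^{-1}.$$

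These gradients differ from the true ones by $O(\gamma)$, uniformly in $\eta$ and $\delta$. By Tietze's theorem they extend to $U$ with such a bound. We also extend $\widetilde p$ continuously. On $S^+$, the matrix $\widetilde E$ has rank $r$, and

$$\widetilde E\widetilde p=0,\qquad \widetilde g^T\widetilde p<0,\qquad A\widetilde p\ge Ap+\gamma\mathbf 1,\qquad \widetilde B\widetilde p=Bp+\gamma\mathbf 1. \tag{12}$$

*Step 4: Cutting off the minimizer.* Let $\ell_i\ge0$ be the given linear inequalities of the cone $Q=P\times\mathbb R^m_+$. Put

$$\xi(x)=(x,C(x)),\qquad \sigma(x)=(\widetilde p,\widetilde B\widetilde p),\qquad \xi_0=(p_0,\mathbf 1).$$

Then $\ell_i(\xi)=\Gamma_i$ and $\ell_i(\xi_0)>0$. By (10) and (12), $S^+$ lies in the relatively open set

$$U_1=\{x\in U\mid \text{for each } i,\ \ell_i(\xi)>0\text{ or }\ell_i(\sigma)>0\}.$$

For small $\delta$, the set $S\cap\{f\le\delta\}$ lies in $U_0=\{x\in U\mid|\xi(x)|<\gamma\}$.

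By (11) and (12), $\max_i\ell_i(\sigma)>0$ on $\Lambda$. Hence there is a continuous $\tau\ge0$, with compact support in $U_0\cap U_1$, such that $\xi-\tau\sigma\notin Q$ on $\Lambda$. The compact set

$$R=\{x\in S\mid f\le\delta,\ \xi-\tau\sigma\in Q\}$$

is then disjoint from $S^+$. Choose a continuous $\psi\ge0$, with compact support in $U_0\setminus S^+$, so large on $R$ that

$$\bar\xi=\xi-\tau\sigma-\psi\xi_0$$

lies outside $Q$ there. Put $\widetilde\xi=\bar\xi/\max(1,|\bar\xi|/\gamma)$ on $U_0$, and $\widetilde\xi=\xi$ elsewhere. Then $\widetilde\xi=(\widetilde x,\widetilde c)$ is continuous and within $2\gamma$ of $\xi$. Define

$$\widetilde D=(\widetilde x,\widetilde g,\widetilde c,\widetilde B,F,\widetilde E).$$

Suppose that $\widetilde D(x)\in\mathcal K$. Then $F(x)=0$ and $\bar\xi\in Q$, so $\xi-\tau\sigma\in Q$. As $\tau$ vanishes outside $U_1$, an inequality violated by $\xi$ is also violated by $\xi-\tau\sigma$. Thus $\xi\in Q$ and $x\in S$. Since $x\notin R$, we get $x\in S^+$ and $\psi(x)=0$.

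An inequality active at $\widetilde\xi$ now satisfies $\ell_i(\xi)=\tau\ell_i(\sigma)$. Because $x\in U_1$, this forces $\ell_i(\sigma)>0$. Multiplying the first equation in (7) by $\widetilde p^T$ and using (12), we find that $\kappa$, $v$ and $y$ vanish. Then $z=0$, since $\widetilde E$ has rank $r$. This contradiction proves (ii).

**Part (iii).** Now $P=H$, which may be a proper subspace, $C$ is absent, and $r\ge1$.

*Step 1: The obstruction.* For arbitrary data, let $J$ be the $(r+1)\times(r+d)$ matrix obtained by restricting $g^T$ and $E$ to $H$. A multiplier may now be replaced by its negative, so $\mathcal K$ is given by

$$x''=0,\qquad e=0,\qquad \operatorname{rk}J\le r.$$

Choose a submatrix of order $r+1-k$ that is nonsingular at $D(0)$. Its Schur complement $\Sigma$ has size $k\times(d+k-1)$ and vanishes at $D(0)$. Using $\Sigma$ in place of the complementary block gives local coordinates on $\mathcal D$, in which the rank condition reads $\operatorname{rk}\Sigma<k$. Let $O$ be a small open coordinate ball around $D(0)$. Since $\mathcal K$ is a cone in these coordinates, shrinking $O$ induces a homotopy equivalence of the sets $O\setminus\mathcal K$.

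The set $O\setminus\mathcal K$ is the union of the open sets $\{(x'',e)\ne0\}$ and $\{\operatorname{rk}\Sigma=k\}$. They have the homotopy types of the sphere of dimension $n-d-1$ and of the Stiefel manifold of $k$-frames in $\mathbb R^{d+k-1}$. Their intersection has the homotopy type of the product, with the inclusions corresponding to the projections. Hence $O\setminus\mathcal K$ is homotopy equivalent to the join, which is the $(n-d)$-fold suspension of the Stiefel manifold. Theorem 2.4 and the Hurewicz theorem give

$$\Pi:=\pi_{n-1}(O\setminus\mathcal K)\cong\begin{cases}\mathbb Z&\text{if }k=1\text{ or }d\text{ is odd},\\ \mathbb Z/2&\text{otherwise.}\end{cases} \tag{13}$$

This holds also for $d=1$. The Stiefel manifold is then the orthogonal group, which has two components, and its first suspension has fundamental group $\mathbb Z$. Base points can be ignored, because $O\setminus\mathcal K$ is simply connected for $n\ge3$ and has abelian fundamental group for $n=2$.

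Take $U$ so small that $D(U)\subseteq O$, and let $\omega\in\Pi$ be the class of $D|_{\partial U}$. By (8) it does not depend on the radius. If $\omega\ne0$, no nearby data can avoid $\mathcal K$ on $U$. If $\omega=0$, choose an arbitrarily small $O'\subseteq O$ and a ball $U'\subseteq U$ around $0$ with $D(U')\subseteq O'$. Then $D|_{\partial U'}$ extends to a map $U'\to O'\setminus\mathcal K$, and we replace $D$ on $U'$ by this extension. Thus

$$\widehat x\text{ is stable}\iff\omega\ne0. \tag{14}$$

*Step 2: Arbitrary systems.* Let $W\subseteq\mathbb R^q$ be bounded and open. Let $G$ be an optimality system that is defined on $O\times\overline W$ and nonzero on $O\times\partial W$. Every map $\partial U\to O\setminus\mathcal K$ extends to some $\widetilde D:U\to O$, and $G(\widetilde D(x),w)$ has a degree on $\operatorname{int}U\times W$. Since $O$ is contractible, this degree depends only on the class of the boundary map. By additivity it defines a homomorphism

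$$\deg_G:\Pi\to\mathbb Z.$$

Now let $G$ and $\Omega$ be as in the definition of verifiability. All zeros in $\Omega$ have $x=0$, and their $w$-components form a compact set. Take for $W$ a small neighborhood of this set, and shrink $O$ and $U$. By excision, the degree on $\Omega$ is $\deg_G(\omega)$. Every homomorphism $\mathbb Z/2\to\mathbb Z$ vanishes. So $\widehat x$ is not verifiable if $k\ge2$ and $d$ is even.

*Step 3: The normalized system.* Consider the optimality system

$$G_0(D,\kappa,z)=\big(x'',\ e,\ (\kappa g-E^Tz)|_H,\ \kappa^2+|z|^2-1\big).$$

For $k\ge2$ let $W$ be the ball $|(\kappa,z)|<2$. For $k=1$ let $W$ be a small ball around $(0,\widehat z)$, and shrink $O$ so that all zeros over $O$ lie in $W\cup(-W)$. Up to a fixed sign, the degrees needed below may be computed on $x''=0$.

Consider a problem on $H$ at a feasible point with independent constraint gradients. Suppose the objective has there a nondegenerate critical point of Morse index $j$ on the feasible manifold. This gives two nonsingular zeros $(x,\pm(\kappa,z))$ of the normalized system, with $\kappa>0$.

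At the first zero, substituting $z=\kappa z'$ reduces the Jacobian to the bordered Hessian of the Lagrangian. Its determinant has sign $\epsilon(-1)^j$, where $\epsilon=\pm1$ depends only on the dimensions. Passing to the second zero negates $r+1$ variables and $r+d$ equations. So the two signs are

$$\epsilon(-1)^j\qquad\text{and}\qquad\epsilon(-1)^{j+d+1}. \tag{15}$$

The rows of $J$ at $D(0)$ lie in a subspace of dimension $r$. Perturbing $E|_H$ within it gives data in $O\cap\mathcal K$ with $\operatorname{rk}E|_H=r$. For these $g$ and $E$, minimize $g^Tx+|x|^2/2$ on $H$ subject to $Ex=0$. The data of this problem on a tiny ball lie in $O$, and there is exactly one critical point, which is nondegenerate.

By (15), $\deg_{G_0}$ takes the value $\pm1$ on the resulting class if $k=1$, and $\pm2$ if $k\ge2$ and $d$ is odd. In these cases $\deg_{G_0}$ is injective, by (13). Together with (14), this shows that stability and verifiability are then both equivalent to $\deg_{G_0}(\omega)\ne0$.

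*Step 4: The case $k\ge2$.* Replace $F$ by $F-\zeta$, and add a small generic linear function to $f$. This does not change $\omega$. All critical points of the new problem in $U$ are nondegenerate and close to $0$, so they lie in the interior of $M$. The tangential gradient points outward along $\partial M$. By Theorem 2.3,

$$\sum(-1)^j=\chi(M), \tag{16}$$

where the sum extends over the critical points.

If $d$ is odd, (15) and (16) give

$$\pm\deg_{G_0}(\omega)=2\chi(M)=\chi(\partial M)=\chi(\Lambda).$$

Here we used that $M$ has odd dimension, and that $\partial M$ is diffeomorphic to the compact regular level set $\Lambda$ for small $\zeta$.

Now let $d$ be even. The part of $\mathcal K$ where $\operatorname{rk}J=r$ is a manifold of codimension $n$. The rest is a finite union of manifolds of codimension at least $n+d+2$, which generic maps of $U$ and generic homotopies avoid. Counting transversal intersections with $\mathcal K$ modulo $2$ therefore defines a homomorphism $\Pi\to\mathbb Z/2$.

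Nondegenerate critical points are transversal intersections. By the example in Step 3 the homomorphism is onto, and by (13) it is an isomorphism. By (16) it sends $\omega$ to $\chi(M)$ modulo $2$. Now (14) gives the stability criterion.

*Step 5: The case $k=1$.* After an orthogonal transformation of the equations, $F=(\varphi,s)$ with $\varphi=\widehat z^TF$. The functions $t=f$ and $s$ have independent gradients on $H$, so they extend to coordinates

$$(t,u,s)\in\mathbb R\times\mathbb R^d\times\mathbb R^{r-1}.$$

These changes affect the degree at most by a sign. The punctured half ball $\{t\le0,\ s=0\}\setminus\{0\}$ is connected and contains no feasible point. Hence $\varphi$ has constant sign on it, and we choose the sign of $\widehat z$ so that $\varphi>0$ there.

On $W$ the multiplier of $\varphi$ is positive. The stationarity equations for $t$ and $s$, together with the normalization, determine all multipliers as smooth functions of $x$. We eliminate them, and also the equation $s=0$. Up to sign, $\deg_{G_0}(\omega)$ is then the local degree of

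$$(t,u)\mapsto\big(\varphi(t,u,0),\ \nabla_u\varphi(t,u,0)\big).$$

Compute it on a small cylinder $|t|\le\delta$, $|u|\le\rho$, with $\delta$ so small that $\varphi>0$ on the bottom and the side. The boundary map can meet the ray $(-\infty,0)\times\{0\}$ only on the top, in the interior of $Z$. Up to sign, its degree is therefore that of $\nabla_u\varphi(\delta,\cdot,0)$ on the interior of $Z$.

By (8), this gradient is nonzero on $\partial Z=\Lambda$, and it points out of $Z=\{\varphi\le0\}$. Theorem 2.3 gives $\deg_{G_0}(\omega)=\pm\chi(Z)$, which establishes the remaining row of the table. □

For linear inequalities, parts (i) and (ii) show that the constraint qualification of [14] cannot be weakened for the purpose of verification.

**3.2 Corollary.** *Assume (8). If $C$ is absent and $\widehat x$ lies on the relative boundary of $P$, then $\widehat x$ is verifiable if and only if (5) holds.*

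For nonlinear concave constraints, the gain in Theorem 2.1 does not carry over. Exempting them gives new information only if there is an abnormal multiplier with $y\ne0$ and $z=0$, and then part (ii) applies.

**3.3 Corollary.** *Assume (8). If some abnormal multiplier has $y\ne0$, then $\widehat x$ is not stable, even if $C$ is convex and (5) holds. Moreover, if any inequality is active and the Mangasarian-Fromovitz qualification fails, no degree test for the system (2), (3), (6) succeeds sufficiently close to $\widehat x$.*

The second statement follows by counting the linear constraints among the components of $C$. On feasible curves, on the other hand, no constraint qualification is needed.

**3.4 Corollary.** *Assume (8). An inner point with $\dim P-r=1$ is verifiable if and only if it is not an isolated feasible point.*

*Proof.* If (9) holds, both properties hold. Otherwise, normalize $f(\widehat x)=0$. For small $\delta_0$, the function $f$ is a proper submersion from $S\cap\{0<f<\delta_0\}$ to $(0,\delta_0)$, so its image is empty or the whole interval. Hence the finite set $\Lambda$ is nonempty precisely when $\widehat x$ is not isolated. If $k=1$, then $Z$ consists of $|\Lambda|/2$ intervals. Now apply Theorem 3.1(iii). □

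**3.5 Examples.** In each example, $\widehat x=0$ is the unique global minimizer.

(a) Minimize $x_1^2+x_2^2$ subject to the concave constraints $x_1^2\pm x_2\ge0$. Condition (5) holds trivially. At a nonzero point with $x_2=\pm x_1^2$, the Kuhn-Tucker conditions would require $2x_1^2=-1$, so (8) holds. The abnormal multiplier $y=(1,1)$ shows that $0$ is not stable.

(b) Minimize $x_1$ subject to $x_2^2=x_1^3$. There is no Kuhn-Tucker multiplier, but $0$ is verifiable by Corollary 3.4. After adding the bound $x_2\ge0$, it is no longer stable.

(c) Minimize $x_1$ subject to

$$\prod_{i=1}^j\big(x_2^2+x_3^2-ix_1^3\big)=0.$$

At nonzero feasible points the constraint has a nonzero derivative with respect to $(x_2,x_3)$, so (8) holds. Here $k=1$ and $d=2$. The set $Z$ consists of annuli, together with one disc if $j$ is odd. Thus $0$ is verifiable for odd $j$, and not stable for even $j$.

(d) For integers $a,b\ge2$, minimize $|u|^2+|v|^2$ over $(u,v)\in\mathbb C^2=\mathbb R^4$ subject to $u^a=v^b$. Away from $0$ the constraint is regular, and the objective has positive derivative along the feasible curves $(t^bu,t^av)$, $t>0$. So (8) holds, with $k=3$ and $d=2$. By Milnor [12, §9], $\chi(M)=1-(a-1)(b-1)$. Hence $0$ is never verifiable, although it is stable precisely when $a$ or $b$ is odd.

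All these minimizers persist under small perturbations of $f$, $C$ and $F$. Indeed, feasible points remain near $0$: by strict feasibility in (a), by a sign change in (b) and (c), and by the nonzero degree of $u\mapsto u^a$ in (d). Minimizing over a small ball then gives a local minimizer near $0$. A rigorous code can use the same argument, by verifying a feasible point and comparing its objective value with those on the boundary of a box. In the negative cases of Theorem 3.1, a degree test for a pointwise reformulation of the optimality conditions cannot replace such additional information.
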